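# Reordering Beats Dropping in Overloaded Deadline Queues under Infrequent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well an overloaded discrete-time M/M/1 queue with a long common deadline $D$ can perform when it is controlled only at arrivals. Farahvash and Tang let the controller drop packets. We also let it reorder them, including the packet in service. For fixed arrival and service probabilities $\lambda>\mu>0$ with $\lambda+\mu<1$, we prove that the best achievable fraction of on-time packets is $\mu/\lambda-r_*^{D+o(D)}$, for an explicit $r_*<1$. The lower bound covers randomized, history-dependent policies, and a stationary "reach" policy attains its exponent. At all these parameter values, every policy that only drops packets, including the optimal one, falls short of $\mu/\lambda$ by an exponentially larger amount. Constant monitoring remains exponentially better.

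## I. Introduction

A packet with a hard deadline is useless once it is late. When a memoryless server is watched at all times, the classical remedy is Earliest Deadline First (EDF), with each packet discarded as it expires [3], [4]. If all packets have the same relative deadline, EDF serves them in order of arrival.

Farahvash and Tang [1] study a controller that can act only when a packet arrives. They show that it can then pay to drop packets before they expire. They find the optimal dropping policy for $D=2,3$ and propose the heuristics $AB\text{-}n$ for longer deadlines. All of these policies keep the service order of EDF.

This paper asks how far those results can be improved with no additional monitoring. At each arrival, we let the controller hand the server a list of packets in any order. We consider an overloaded queue with a long deadline, and measure the gap between the on-time fraction and its capacity limit $\mu/\lambda$.

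We first prove a lower bound on the gap of every such policy. We then construct a policy with the same exponential decay rate. This rate lies strictly between the rate of constant monitoring and any rate achievable by dropping alone. Thus the service order of EDF, as well as its dropping rule, is suboptimal under infrequent monitoring.

Section II gives the model, and Section III reviews earlier work. Section IV states the theorems. Section V proves the lower bounds, and Section VI analyzes the reach policy. Section VII compares the rates, and Section VIII concludes.

## II. Problem Formulation

We use the queue of [1], started empty. Fix
$$\lambda>\mu>0,\qquad \nu=1-\lambda-\mu>0,\qquad \rho=\lambda/\mu .$$

- Slots are independent. Each is an *arrival slot* with probability $\lambda$, a *service slot* with probability $\mu$, and *silent* with probability $\nu$.
- A service slot removes the packet at the head of the queue, if there is one.
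- A packet arriving in slot $t_0$ is on time if it is served by slot $t_0+D$. Its *slack* at the end of slot $t$ is $t_0+D-t$.

**Definition.** A **list policy** acts just after each arrival. It drops any packets it wishes and puts the others in any order, which the server follows until the next arrival. It may use the whole past and may randomize. A **dropping policy** is a list policy that always keeps the order of arrival.

A list policy may displace the packet in service. No work is lost by this, since service is memoryless.

Call a service slot *wasted* if it finds the queue empty or serves a late packet. Let $J^\pi$ be the upper limit, as $T\to\infty$, of the expected number of on-time services in $T$ slots divided by $\lambda T$. The *gap* of policy $\pi$ is
$$G^\pi=\frac{\mu}{\lambda}-J^\pi=\liminf_{T\to\infty}\frac{\mathbf E[\text{wasted slots among the first }T]}{\lambda T}.$$

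Implied constants never depend on $D$ or on the history. In lower bounds they do not depend on the policy either. We write $p\gtrsim q$ for $p\ge e^{-O(\sqrt D)}q$.

From any given starting time, let $S_i$ be the number of service slots minus the number of arrivals in the next $i$ slots. We use two standard facts about this walk.

- **(W1)** It reaches level $j\ge0$ with probability $\rho^{-j}$. If $j=O(D)$, it does so within $O(D)$ slots with probability at least $\rho^{-j}/2$. Indeed, conditioning on reaching $j$ interchanges $\lambda$ and $\mu$, so the conditional mean hitting time is $j/(\lambda-\mu)$.
- **(W2)** The expected number of $i\ge0$ with $S_i\ge j$ is at most $C\rho^{-j}$. This follows from the strong Markov property and the negative drift.

## III. Previous Results

### A. Earliest Deadline First (EDF)

Optimality results for EDF appear in [3], [4], and a heavy-traffic analysis in [5]. They assume that expired packets are removed at once. We use EDF with constant monitoring as a benchmark. The cost of periodic review has also been studied for multiclass fluid queues with holding costs [6].

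### B. Dropping Policies

The Drop Positive Gain Policy (DPGP) of [2] weighs a packet's chance of success against the delay it causes to the packets behind it. The policy $AB\text{-}n$ of [1] treats this tradeoff for the first $n$ packets while accounting for later dropping opportunities. Both are dropping policies in our sense, as is every policy of the MDP in [1]. Our policy makes a related comparison, but uses it to decide where a packet may stand in the list.

### C. An Intuitive Example

Serving the newest packet first (LIFO) is known to help when a server can spend time on expired work [7], [8]. It can also beat the optimal policy of [1].

Take $D=3$, $\lambda=0.3$ and $\mu=0.1$. By [1, Appendix A], the optimal policy of that paper keeps only the newest packet, and achieves $\mu(1+\nu+\nu^2)=0.196$. Under LIFO, a packet also succeeds when the next three slots are an arrival and two services. This adds $\lambda\mu^2$, giving $0.199$. Moving an old packet back keeps it in reserve without delaying the new one.

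In general, LIFO serves a packet when the walk $S$ started at its arrival first reaches $1$. The standard first-passage tail gives the gap $r_L^{D+o(D)}$, where $r_L=\nu+2\sqrt{\lambda\mu}$. We will see that this is not optimal either. We know of no earlier work that determines the best exponent over all service orders under arrival-only control.

## IV. The Optimal Decay Rate

### A. Definitions

Let $B(j,x)=\binom xj\mu^j\nu^{x-j}$. This is the probability that $x$ slots contain no arrival and exactly $j$ service slots. For $w>0$, put
$$\beta(w)=\frac{\mu w}{\nu+\mu w},\qquad H(w)=(\nu+\mu w)\,w^{-\beta(w)},$$
with $\beta(0)=0$ and $H(0)=\nu$. Differentiation shows that $H$ increases on $[0,1]$, decreases on $[1,\infty)$, and satisfies
$$H(w)\le(\nu+\mu v)\,v^{-\beta(w)}\quad\text{for all }v>0.\tag{1}$$
For $w>0$ we have $B(j,x)=(\nu+\mu w)^xw^{-j}\,\mathbf P(\mathrm{Bin}(x,\beta(w))=j)$. So for fixed $w\ge 0$ and $0\le x\le D$, Stirling's formula gives
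$$B(\lfloor\beta(w)x\rfloor,x)\gtrsim H(w)^x.\tag{2}$$

Given $v>1$ and $m\ge\max\{\nu+\mu v,\ 1-\lambda+\lambda/v\}$, consider the following equation in $\theta$:
$$1-\lambda+\frac\lambda u=(\nu+\mu s)^\theta m^{1-\theta},\qquad u=v^{1-\theta},\quad s=u^{-1/\theta},\tag{3}$$
where $s=0$ at $\theta=0$.

**Lemma 1.** *On $[0,1]$, the left side of (3) is strictly increasing and the right side is nonincreasing. There is a unique root. It lies in $[0,1)$ and depends continuously on $(v,m)$.*

*Proof.* The claim about the left side is clear. The logarithm of the right side has derivative $\log(H(s)v^{\beta(s)}/m)$, which is at most zero by (1). At $\theta=0$, the left side is at most the right side. At $\theta=1$, the two sides are $1$ and $1-\lambda$. Continuity follows from uniqueness and compactness. ∎

Let $r(v,m)$ be the common value of the two sides at the root. For $1<v\le z\le\rho$, define
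$$Z(z)=\nu+\mu z+\frac\lambda z,\qquad \gamma(z)=\frac{\log(Z(z)/\nu)}{\log z},$$
$$m(v,z)=\max\Big\{\nu+\mu v,\ 1-\lambda+\frac\lambda v,\ \nu v^{\gamma(z)}\Big\}.$$
The rates of interest are
$$r_c=1-\lambda+\mu,\qquad r_d=r(\rho,1),\qquad r_*=\inf_{1<v\le z\le\rho}r\big(v,m(v,z)\big).\tag{4}$$

Since $\gamma(z)\to\infty$ as $z\downarrow1$, the function $\gamma$ has a minimizer $z_*$ in $(1,\rho]$. Let $u_*$ solve
$$\nu u^{\gamma(z_*)}=1-\lambda+\lambda/u.\tag{5}$$
By monotonicity and a comparison at $u=1$ and $u=z_*$, this root is unique and lies in $(1,z_*)$.

### B. Main Results

**Theorem 1.** *Fix $\lambda>\mu>0$ with $\lambda+\mu<1$. The infimum in (4) is attained, and the following hold as $D\to\infty$.*

*(a) Every list policy has $G\ge e^{-O(\sqrt D)}\,r_*^D$.*

*(b) A deterministic list policy that uses only the current packet ages has $G\le e^{O(\log^2D)}\,r_*^D$.*

*(c) If $u_*(u_*-1)\le\rho$, which always holds when $\lambda\le2\mu$, then $r_*=1-\lambda+\lambda/u_*$.*

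**Theorem 2.** *Under the same assumptions:*

*(a) Every dropping policy has $G\ge e^{-O(\sqrt D)}\,r_d^D$.*

*(b) EDF with constant monitoring has $G=r_c^{D+o(D)}$.*

*(c) $r_c<r_*<\min\{r_d,r_L\}$.*

*(d) If $\lambda$ is fixed and $\mu\to0$, then $r_*-r_c\sim2\sqrt{\lambda\mu}$, whereas $r_d-r_c=\Omega(1/\log(1/\mu))$.*

Part (c) gives an exponential improvement over every dropping policy. Part (d) shows that in heavy overload, reordering closes almost all of the distance between $r_d$ and $r_c$.

## V. Lower Bounds

Fix a time $f$. Call a packet *old* if it arrives by slot $f$, and *young* otherwise. Every old packet served after slot $f+D$ is late.

Suppose that, for every $f$, a slot in $(f,f+O(D)]$ is wasted with probability $\gtrsim r^D$. Summing over disjoint windows then gives $G\gtrsim r^D$. We prove each lower bound in this form.

### A. A Shortage of Arrivals

Take $(v,m)$ as in Lemma 1. Let $\theta,u,s$ correspond to the root, and let $r=r(v,m)$. Define $y$ by
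$$mv^{-y}=H(s).\tag{6}$$
By (1), $y\ge\beta(s)$.

**Lemma 2.** *There are nonnegative integers $t,x,n$ with $t+x=D$ such that, for $h=\lfloor\beta(s)x\rfloor$,*
$$n+h=yx+O(1),\qquad \mathbf P(\mathrm{Bin}(t,\lambda)=n)\,H(s)^x\gtrsim r^D .$$

*Proof.* Put $a=\lambda/(ur)$, so that $1-a=(1-\lambda)/r$. Choose
$$x=\Big\lfloor\frac{aD}{a+y-\beta(s)}\Big\rfloor,\qquad t=D-x,\qquad n=\lfloor at\rfloor .$$
Then $n=(y-\beta(s))x+O(1)$, which is the first claim. Also,
$$\mathbf P(\mathrm{Bin}(t,\lambda)=n)=r^tu^n\,\mathbf P(\mathrm{Bin}(t,a)=n)\gtrsim r^tu^n.$$
By (3) and (6), $H(s)=H(s)^\theta(mv^{-y})^{1-\theta}=ru^{\beta(s)-y}$. Multiplying gives the second claim. ∎

It therefore suffices to prove the following statement.

> **(∗)** Given any history with exactly $n$ arrivals in $(f,f+t]$, one of the next $O(D)$ slots is wasted with probability $\gtrsim H(s)^x$.

### B. Dropping Policies

*Proof of Theorem 2(a).* Take $(v,m)=(\rho,1)$ and consider the queue at time $f+t$. The old packets are at the front.

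Suppose there are more than $h$ of them. With probability $\mu B(h,x)\gtrsim H(s)^x$, the next $x$ slots contain no arrival and exactly $h$ service slots, and slot $f+D+1$ is a service slot. That slot serves an old packet late.

Otherwise the queue holds at most $n+h$ packets. A slot is then wasted if $S$ reaches $n+h+1$. By (W1), this happens within $O(D)$ slots with probability $\gtrsim\rho^{-yx}=H(s)^x$. Thus (∗) holds. ∎

### C. All List Policies

A list policy can keep old packets away from the head. The next lemma shows that it cannot do so for long when young packets are scarce. The proof uses a standard exponential change of measure. In this subsection, $z=z_*$, $Z=Z(z_*)$ and $\gamma=\gamma(z_*)$, so that $Z=\nu z^\gamma$.

**Lemma 3.** *Fix $c\ge0$ and let $0\le x\le D$. Suppose that at time $f+D-x$ the queue holds at most $\gamma x+c$ young packets. Under any list policy, one of the next $O(D)$ slots is wasted with conditional probability $\gtrsim\nu^x$.*

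*Proof.* Count time from $f+D-x$. Let $\sigma\ge0$ be the first time at which, after any decision, the list is empty or has an old head. Until then every service slot removes a young packet, so
$$S_i\le\gamma x+c\quad\text{for }i\le\sigma.\tag{7}$$
If $\sigma$ is followed by $(x-\sigma)^+$ silent slots and then a service slot, that service slot is wasted.

Let $\mathbf Q$ give arrival, service and silent slots the probabilities $\lambda/(zZ)$, $\mu z/Z$ and $\nu/Z$. Under $\mathbf Q$, the walk $S$ has drift $\delta=(\mu z-\lambda/z)/Z$. The derivative of $\gamma(z)$ with respect to $\log z$ is $(\delta-\gamma)/\log z$. Since $z$ is a minimizer, one of the following holds:
$$\delta=\gamma,\qquad\text{or}\qquad z=\rho,\quad Z=1,\quad 0<\delta\le\gamma.\tag{8}$$

Put $T=\lceil(\gamma x+c+\Delta+1)/\delta\rceil$, where $\Delta$ is a constant multiple of $\sqrt D$ large enough that $\Delta^2\ge2T$. By the change of measure, the probability of a wasted slot within $\max(T,x)+1=O(D)$ slots is at least
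$$\mu\,\mathbf E_{\mathbf Q}\big[Z^\sigma z^{-S_\sigma}\nu^{(x-\sigma)^+};\ \sigma\le T\big].\tag{9}$$

By Kolmogorov's inequality, the event $\max_{i\le T}|S_i-\delta i|\le\Delta$ has $\mathbf Q$-probability at least $1/2$. On this event $S_T>\gamma x+c$, so $\sigma<T$ by (7). There are two cases.

- If $\sigma\le x$, then $S_\sigma\le\gamma\sigma+\Delta$. The integrand in (9) is at least $\nu^xz^{-\Delta}$.
- If $\sigma>x$, then by (7) the integrand is at least $Z^{\sigma-x}\nu^xz^{-c}$. By (8), either $Z=1$ or $\sigma-x\le T-x=O(\sqrt D)$.

In both cases the integrand is $\gtrsim\nu^x$. ∎

We also need a suitable value of $v$. The proof of the next lemma is elementary and is given in Appendix A.

**Lemma 4.** *There are $v\in(1,z_*)$ and $\xi\in[0,1]$ such that, with $m=m(v,z_*)$,*
$$y=\xi\beta(v)+(1-\xi)\gamma,\qquad H(s)=H(v)^\xi\,\nu^{1-\xi}.\tag{10}$$
*If $u_*(u_*-1)\le\rho$, one can take $v=u_*$ and $\xi=0$, and then $r(v,m)=1-\lambda+\lambda/u_*$.*

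**Proposition 1.** *With $(v,m)$ as in Lemma 4, every list policy has $G\gtrsim r(v,m)^D$.*

*Proof.* We verify (∗). Put $\tau=\lfloor\xi x\rfloor$ and $k=\lfloor\beta(v)\tau\rfloor$. By (2) and (10),
$$B(h,x)\gtrsim H(s)^x,\qquad B(k,x)\ge B(k,\tau)\,\nu^{x-\tau}\gtrsim H(s)^x.\tag{11}$$
Consider the remaining list at time $f+t$.

First suppose that some position $j+1$ with $h\le j<k$ is vacant or holds an old packet. With probability $\mu B(j,x)$, no packet arrives and the $(j+1)$st service slot occurs at time $f+D+1$. That slot is wasted. Since $B(\cdot,x)$ is log-concave, $B(j,x)\ge\min\{B(h,x),B(k,x)\}$. Now (11) gives (∗).

Otherwise positions $h+1,\dots,k$ all hold young packets. This includes the case $k\le h$. With probability $B(k,\tau)$, the next $\tau$ slots contain no arrival and exactly $k$ service slots. By Lemma 2 and (10), the number of young packets left is then at most
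$$n+h-k=\gamma(x-\tau)+O(1).$$
Lemma 3 gives a wasted slot with conditional probability $\gtrsim\nu^{x-\tau}$. Again (11) gives (∗). ∎

**Remark.** When $u_*(u_*-1)\le\rho$, we have $\tau=k=0$, and the proof only uses that the policy cannot act in silent slots. In that case, also monitoring every departure would not improve the exponent.

## VI. The Reach Policy

### A. Definition

Fix any $1<v\le z\le\rho$, and write $m=m(v,z)$, $Z=Z(z)$ and $\gamma=\gamma(z)$. Put
$$\Phi(n,x)=\min\{m^xv^{-n},\ Z^xz^{-n}\},\qquad R(k,x)=\sum_{0\le j<k}B(j,x).$$

Consider a packet with slack $x$ in one of the first $k$ positions of a list. Its probability of being served late from that list is at most $R(k,x)$. The function $\Phi$ represents the opposite risk, that of running out of younger packets. Define the **reach**
$$h(n,x)=\max\{k\ge0:\ R(k,x)\le\Phi(n+k,x)\}.$$
This is well defined, because $R(0,x)=0$, $R(k,x)\ge\nu^x$ for $k\ge1$, and $\Phi(n+k,x)\to0$ as $k\to\infty$. It can be tabulated in advance.

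**Reach policy.** At each arrival:

1. Drop the packets whose slack is at most zero.
2. Give each remaining packet the reach $h(n,x)$, where $x$ is its slack and $n$ is the number of younger packets in the queue.
3. For $k=1,2,\dots$, give position $k$ to the oldest unplaced packet whose reach is at least $k$. If there is none, give it to the youngest unplaced packet.

A packet that is passed over stays in the queue and can return to the front at the next arrival.

**Proposition 2.** *The reach policy has $G\le e^{O(\log^2D)}\,r(v,m)^D$.*

We prove this by charging wasted slots to packets and then following one packet.

### B. Charging Wasted Slots

The charging argument is in the spirit of greedy matching in convex bipartite graphs [9]. Tag a packet and call its arrival time $0$. Let $n(t)$ count the packets that arrive in $(0,t]$ and have not been served by time $t$. Dropped packets count as unserved. No younger packet is dropped by time $D$, so until then $n(t)$ is the number used in step 2.

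If a packet is served late from a position within its reach, we give it a *first-type* charge. Any other wasted slot is a *second-type* charge to the youngest packet that is unserved just before that slot.

A second-type slot either finds the list empty, or serves a packet placed by the last clause of step 3. In the former case, the charged packet has been dropped. In the latter case, it is the late packet itself. So a second-type charge to the tagged packet in slot $t$ requires $t>D$ and $n(t-1)=0$. This in turn requires the walk $S$ started at time $D$ to be at level $n(D)$ or above. By (W2), the expected second-type charge is at most
$$C\,\mathbf E\big[\rho^{-n(D)};\ \text{the packet is unserved at time }D\big].\tag{12}$$

A wasted slot goes uncharged only if every packet so far has been served. By (W2) with $j=0$, the expected total number of such slots is finite. Hence $G$ is at most any uniform bound on a packet's expected charge, given the history at its arrival.

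### C. Between Two Arrivals

Let $\theta,u,s,r$ come from (3). For the analysis only, set
$$K=\lceil\log_v(D^2+D)\rceil,\qquad K'=K+K\log_v(2D/\nu),\qquad W=z^{K'}=e^{O(\log^2D)},$$
$$\widehat\Phi(n,x)=\min\{Wm^xv^{-n},\ Z^xz^{-n}\},\qquad\Psi(n,x)=r^xu^{-n}.$$
These functions are defined for all integers $n$ and decrease in $n$.

Consider a decision at which the tagged packet has slack $x\ge1$, $n$ younger packets, and reach $h$. Follow the queue for $\tau$ slots, where $\tau$ is the smaller of $x$ and the time to the next arrival. Let these slots contain $k$ service slots and $I\in\{0,1\}$ arrivals.

While the tagged packet is unplaced, step 3 gives none of the first $h$ positions to a younger packet. So if the tagged packet remains unserved, at most $(k-h)^+$ younger packets are served. The number of younger packets is then at least
$$n'=n+I-(k-h)^+ .$$

**Lemma 5.** *In this setting:*

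*(i) $R(h,x)\le\min\{\widehat\Phi(n,x),\Psi(n,x)\}$.*

*(ii) $\mathbf E[\widehat\Phi(n',x-\tau);\,k>h]\le(D+1)Wz\,\Psi(n,x)$.*

*(iii) $\mathbf E\,\widehat\Phi(n',x-\tau)\le(1+1/D)\,\widehat\Phi(n,x)$.*

*Proof.* We first claim that, for every $j\ge0$,
$$\min\{R(j,x),\Phi(n+j,x)\}\le\Psi(n,x).\tag{13}$$
If $\theta=0$, then $\Psi(n,x)=m^xv^{-n}$ and the claim is immediate. Otherwise $0<s<1$, so $R(j,x)\le(\nu+\mu s)^xs^{-j}$. Also $\Phi(n+j,x)\le m^xv^{-n-j}$. By (3), the geometric mean of these two bounds with weights $\theta$ and $1-\theta$ equals $\Psi(n,x)$. This proves (13).

Since $R(h,x)\le\Phi(n+h,x)\le\widehat\Phi(n,x)$, taking $j=h$ in (13) proves (i). Taking $j=h+1$ and using the maximality of $h$ gives
$$\Phi(n+h,x)\le z\,\Phi(n+h+1,x)\le z\,\Psi(n,x).\tag{14}$$

Next, we have
$$\mathbf E[Z^{-\tau}z^{k-I}]=1,\qquad \mathbf E[m^{-\tau}v^{-I}]\le1,\qquad \mathbf E[m^{-\tau}v^{k-I}]\le D+1.\tag{15}$$
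The first two statements follow from bounded optional stopping, using the definition of $Z$ and $m\ge1-\lambda+\lambda/v$. For the third, put $q=(\nu+\mu v)/m\le1$. The expectation equals $q^x+\sum_{i=1}^xq^{i-1}\lambda/(vm)$, and each term is at most $1$.

On $\{k>h\}$ we have $n'=n+h+I-k$. Applying (15) to each term of the minimum defining $\widehat\Phi$ bounds the left side of (ii) by $(D+1)W\Phi(n+h,x)$. With (14), this proves (ii).

For (iii), suppose first that $\widehat\Phi(n,x)=Z^xz^{-n}$. Then the claim follows from $n'\ge n+I-k$ and (15).

Otherwise $Wm^xv^{-n}<Z^xz^{-n}$. Put $d=\gamma x-n$. Since $m\ge\nu v^\gamma$ and $Z=\nu z^\gamma$, we get $W<(z/v)^d$, which forces $d>K'$. Hence
$$\Phi(n+K,x)\ge\nu^xv^{d-K}\ge\nu^x(2D/\nu)^K\ge R(K,x),$$
so $h\ge K$. Thus $v^{(k-h)^+}\le1+v^{k-K}$, and (15) gives
$$\mathbf E\,\widehat\Phi(n',x-\tau)\le\widehat\Phi(n,x)\big(1+(D+1)v^{-K}\big)\le(1+1/D)\,\widehat\Phi(n,x).\qquad∎$$

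### D. The Total Charge

*Proof of Proposition 2.* Let $0=t_0<\dots<t_{M-1}$ be the arrival slots in $[0,D)$, and put $t_M=D$. Thus $M\le D$. Call the tagged packet *overtaken* once a younger packet has been served. For $j\le M$, define
$$F_j=\Psi(n(t_j),D-t_j)\,\mathbf 1\{\text{unserved and not overtaken at }t_j\},$$
$$U_j=\widehat\Phi(n(t_j),D-t_j)\,\mathbf 1\{\text{unserved and overtaken at }t_j\}.$$
Set both to zero for $j>M$.

Until the packet is overtaken, $n(t)$ equals the number $A_t$ of arrivals in $(0,t]$. By (3), $\mathbf E\,u^{-A_t}=r^t$. Therefore
$$\sum_j\mathbf EF_j\le\sum_{t=0}^D\mathbf E\,\Psi(A_t,D-t)=(D+1)r^D.$$

An unserved packet can become overtaken only if $k>h$. So Lemma 5(ii) and (iii) give
$$\mathbf EU_{j+1}\le(1+1/D)\,\mathbf EU_j+(D+1)Wz\,\mathbf EF_j .$$
Since $U_0=0$, it follows that $\mathbf EU_j\le e(D+1)^2Wz\,r^D$ for all $j\le D$.

By Lemma 5(i), the expected first-type charge is at most $\mathbf E\sum_{j<M}(F_j+U_j)$. Both $\Psi(n,0)$ and $\widehat\Phi(n,0)$ are at least $\rho^{-n}$ for $n\ge0$. So (12) is at most $C\,\mathbf E(F_M+U_M)$. The total expected charge is $O(D^3Wr^D)$. ∎

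*Proof of Theorem 1.* Proposition 1 applies to every list policy, and in particular to the reach policy for any pair $(v,z)$. Compare it with Proposition 2, take $D$th roots, and let $D\to\infty$. This shows that the pair from Lemma 4 attains the infimum in (4). Parts (a) and (b) follow.

Part (c) is the last statement of Lemma 4. If $\rho\le2$, its condition holds because $u_*<\rho$. ∎

## VII. Comparison of the Rates

### A. Constant Monitoring

*Proof of Theorem 2(b).* EDF with constant monitoring serves no packet late, and no packet is overtaken while it waits in the queue. The charging argument and (12) therefore give $G\le C\,\mathbf E\rho^{-A_D}=Cr_c^D$.

Conversely, suppose $A_D$ packets arrive in $(f,f+D]$. A slot is wasted if the walk $S$ started at $f+D$ reaches $A_D+1$. By (W1), this happens within $O(D)$ slots with probability at least $r_c^D/(2\rho)$. Hence $G\gtrsim r_c^D$. ∎

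### B. Strict Separation

*Proof of Theorem 2(c).* At a minimizing pair, $r_*=1-\lambda+\lambda/u$ with $u\le\rho$. Equality with $r_c$ would force $v=z=\rho$ and $\theta=0$. Then (3) would give $r_c=m(\rho,\rho)=1$, which is false. So $r_c<r_*$.

For $z=\sqrt\rho$ and $1<v<z$, all three terms of $m(v,z)$ are less than $Z(z)=r_L$. Lemma 1 gives $r(v,m)\le m$, so $r_*<r_L$.

It remains to compare $r_*$ with $r_d$. Take $z=\rho$ and $\gamma=\gamma(\rho)$. For $v$ equal to or slightly below $\rho$, we have $m(v,\rho)=\nu v^\gamma$, and the right side of (3) becomes
$$\nu u^\gamma\big(1+\mu u^{-1/\theta}/\nu\big)^\theta.\tag{16}$$
For fixed $u>1$, this is strictly increasing in $\theta$.

Let $\theta_d>0$ and $u_d\in(1,\rho)$ correspond to the root for $(v,m)=(\rho,1)$. Choose $v\in(u_d,\rho)$ close to $\rho$, and define $\theta'\in(0,\theta_d)$ by $v^{1-\theta'}=u_d$. At $\theta'$, the left side of (3) equals $r_d$, while (16) is strictly smaller. By Lemma 1, the root lies below $\theta'$. Hence $r_*\le r(v,m(v,\rho))<r_d$. ∎

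### C. Heavy Overload

*Proof of Theorem 2(d).* Put $\eta=\sqrt{\lambda\mu}$, $L=\log\rho$ and $\gamma=\gamma(z_*)$. Testing $z=\sqrt\rho$ gives $\gamma\le4\eta/(\nu L)$. Since $\log z_*\le L$, it follows that $\mu z_*+\lambda/z_*=O(\eta)$. Thus $z_*=\Theta(\sqrt\rho)$ and $\log z_*\sim L/2$. As $\mu z_*+\lambda/z_*\ge2\eta$, we obtain $\gamma\sim4\eta/(\nu L)$.

Write (5) as $\nu(u^\gamma-1)=\mu+\lambda/u$. At $u=c\sqrt\rho$ with $c>0$ fixed, the two sides are asymptotic to $2\eta$ and $\eta/c$. Hence $u_*\sim\sqrt\rho/2$. Theorem 1(c) then applies for small $\mu$, and gives $r_*-r_c=\lambda/u_*-\mu\sim2\eta$.

For $r_d$, there are two cases. If $u_d\le e$, then $r_d-r_c\ge\lambda/e-\mu$. Otherwise $\theta_d<1-1/L$, and
$$r_d\ge\nu^{1-1/L}\ge\nu+\nu\log(1/\nu)/L .$$
Since $r_c=\nu+2\mu$, both cases give $r_d-r_c=\Omega(1/L)$. ∎

### D. Numerical Values

The table gives rounded values of the four rates, with $r_*$ and $r_d$ obtained by solving (5) and (3). The condition of Theorem 1(c) holds in every row. Smaller values are better.

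| $\lambda$ | $\mu$ | Constant monitoring, $r_c$ | Best list policy, $r_*$ | Dropping bound, $r_d$ | LIFO, $r_L$ |
|---|---|---|---|---|---|
| 0.3 | 0.2 | 0.900 | 0.911 | 0.912 | 0.990 |
| 0.5 | 0.1 | 0.600 | 0.691 | 0.694 | 0.847 |
| 0.5 | 0.01 | 0.510 | 0.594 | 0.629 | 0.631 |
| 0.5 | 0.001 | 0.501 | 0.535 | 0.599 | 0.544 |

The separation from the dropping bound is small at moderate overload and much larger in the last two rows. In the last row, the gap of every dropping policy is at least $1.11^{D-o(D)}$ times that of the reach policy with minimizing parameters.

## VIII. Conclusion

We found the optimal exponential decay rate of the gap to capacity for an overloaded discrete-time M/M/1 queue with a common deadline, controlled only at arrivals, whenever $\lambda+\mu<1$. The reach policy attains this rate. No dropping policy does, so no refinement of DPGP, $AB\text{-}n$ or the MDP solution of [1] can attain it while keeping the order of arrival. No list policy attains the rate of constant monitoring.

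These results are asymptotic in $D$ and allow out-of-order delivery. They leave open the subexponential factor in Theorem 1 and the optimal list for a given finite deadline.

## Appendix A: Proof of Lemma 4

Write $\gamma=\gamma(z_*)$. Note that $v(v-1)\le\rho$ is equivalent to $\nu+\mu v\le1-\lambda+\lambda/v$.

### A. The Case $u_*(u_*-1)\le\rho$

Take $v=u_*$. By (5), $m=\nu v^\gamma=1-\lambda+\lambda/v$. So the root of (3) is $\theta=0$, and $r(v,m)=m$. We have $s=0$, $H(s)=\nu$ and $y=\gamma$. Thus (10) holds with $\xi=0$.

### B. The Case $u_*(u_*-1)>\rho$

Let $v_0\in(1,u_*)$ solve $v_0(v_0-1)=\rho$. The function
$$g(v)=\log(\nu v^\gamma)-\log(\nu+\mu v)$$
is concave in $\log v$, and $g(u_*)<0<g(z_*)$. It therefore has a zero $v_1\in(u_*,z_*)$, is negative below $v_1$, and has positive slope at $v_1$. The last fact says that $\gamma>\beta(v_1)$.

For $v\in[v_0,v_1]$, we thus have $m=m(v,z_*)=\nu+\mu v$, and so
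$$H(v)=mv^{-\beta(v)}.\tag{17}$$
By Lemma 1, $s$ is a continuous function of $v$ on this interval. At $v_0$ the root is $\theta=0$, so there
$$H(s)=\nu<\nu v_1^{\gamma-\beta(v_1)}=H(v_1)\le H(v_0).$$

Suppose that $H(s)>H(v)$ at $v=v_1$. Then $H(s)=H(v)$ at some $v\in(v_0,v_1)$. For this $v$, (6) and (17) give $y=\beta(v)$. Thus (10) holds with $\xi=1$.

Otherwise take $v=v_1$. Then $\nu\le H(s)\le H(v)$, so $H(s)=H(v)^\xi\nu^{1-\xi}$ for some $\xi\in[0,1]$. Here $\nu=mv^{-\gamma}$. Substituting this and (17), and comparing with (6), gives $y=\xi\beta(v)+(1-\xi)\gamma$. ∎
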